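# Heavy Tails in Linear-Width Two-Layer Networks: An Exact Exponent for Every Gradient Step After the First

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight matrices of trained neural networks often have power-law spectra. Analyses of gradient descent in the linear-width regime, where width, input dimension and sample size are proportional, have instead produced a bulk with finitely many spikes. We prove that two gradient steps suffice to create a power law, and we determine its exponent after every later step. Consider a two-layer ReLU network with $N$ neurons, random biases and small initial weights, trained on isotropic Gaussian inputs with step-sizes at the feature-learning scale. After $t\ge 2$ steps, the $k$-th singular value of the first-layer weights satisfies
$$s_k^2\asymp N\,k^{-1-2^{2-t}}.$$
For small enough initialization this holds for a constant fraction of all singular values, so the spectral distribution itself is heavy-tailed. The exponent depends only on the number of steps and tends to that of Zipf's law. The result covers layer-wise training with arbitrary batch reuse, including full-batch gradient descent, and joint training of all parameters with the squared loss on fresh batches. The learned feature kernel obeys the same law. The cause is geometric: each step replaces the distance between nearby neurons by its square root.

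## 1 Introduction

The spectrum of a weight matrix is one of the simplest records of what training has done to a network. At initialization it follows the Marchenko–Pastur law. Martin and Mahoney [MM21] documented how it then changes. First a few spikes leave the bulk (the *Bulk+Spikes* phase), and later a power-law tail appears (the *Heavy-Tailed* phase). The fitted exponent of this tail is widely used to assess trained models. Theory gives a good account of the spikes and a much poorer one of the tail.

The standard model for such questions is the two-layer network
$$f(x)=\frac1N\sum_{i=1}^N a_i\,\sigma(w_i^\top x+b_i),\qquad x\in\mathbb R^d, \tag{1}$$
trained on $n$ samples in the *linear-width* regime $n\asymp d\asymp N$. Let $W\in\mathbb R^{N\times d}$ have rows $w_i^\top$. In this literature, step-sizes are quoted as $\eta\asymp N^\alpha$ in a normalization where the output weights have size $N^{-1/2}$.

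One gradient step adds one spike to $W$ [BES+22, MLHD24]. Moniri and Hassani [MH26] analyzed the second step for polynomial activations and exponents $\alpha_1,\alpha_2<1/2$, and obtained up to $\lfloor \alpha_2/(1/2-\alpha_1)\rfloor$ further spikes. This bound diverges as the exponents approach $1/2$, the scale at which each neuron moves a constant distance. They left that boundary open. Meanwhile, experiments show that about ten large full-batch steps can produce a heavy tail [KPD+25]. This leads to the following questions:

> *Can the spikes created by gradient descent accumulate into a true power law? How many steps does this take? What determines the exponent?*

We answer them for ReLU networks with random biases and small initial weights. Two steps suffice, and the exponent is set by the number of steps alone.

| Steps $t$ | 2 | 3 | 4 | 5 | limit of the exponents |
|---|---|---|---|---|---|
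| $s_k(W_t)^2/N$ | $k^{-2}$ | $k^{-3/2}$ | $k^{-5/4}$ | $k^{-9/8}$ | $k^{-1}$ |
| Exponent in the convention of [MM21] | $3/2$ | $5/3$ | $9/5$ | $17/9$ | $2$ |

### 1.1 Contributions

- We prove matching upper and lower bounds on individual singular values of $W_t$, after any fixed number $t\ge2$ of steps at the scale $\alpha=1/2$ (Theorem 2).
- We show that the spectral distribution has a power-law tail when the initialization is small enough (Corollary 3). No power law is present in the inputs, the target or the initialization, and no gradient noise is needed.
- We show that the exponent is the same for all targets, all ratios $d/n$, and both training procedures that we consider.
- We identify the mechanism. The neurons lie on a curve whose Hölder exponent halves at each step (Proposition 5). This does not happen for smooth activations (Proposition 6).
- We prove the same power law for the learned feature kernel (Theorem 7).

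## 2 Prior Work

**Spikes After a Few Steps.** The one-step model was studied in [BES+22, MLHD24], and at $\alpha=1/2$ in [CPD+24, DPC+25]. The two-step analysis of [MH26] is our starting point, although our proofs do not use its results. Batch reuse in narrow networks is studied in [DTA+24], and the motion of outliers during training in [LPB26]. For smooth activations, [XYA+26] find low-rank training dynamics.

**Heavy-Tailed Spectra.** Heavy tails in linear-width networks were observed in [WES+23, KPD+25]. Multiplicative noise can make the *law* of an SGD iterate heavy-tailed [GSZ21, HM21], and [HM21] pose the corresponding question for *spectra* as an open problem. [HWM25] propose a random matrix ensemble as a model of trained networks. Power laws can also be inherited from the data [PXZ26] or the target [DXG+25]. We know of no earlier derivation of the step-dependent exponents above.

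**Rough Functions from Threshold Units.** The square-root sensitivity of threshold units is classical [vVS98]. In untrained networks with step activations it compounds with depth, which affects the decay of the kernel spectrum [BB21] and produces fractal level sets [DMSV25]. The input gradient of a random shallow ReLU network resembles Brownian motion [BFL+17]. The link between roughness and slow spectral decay is used in [SPS+19]. Here the compounding occurs over training steps, which may all use the same data.

**Techniques.** We use Gaussian conditioning [Bol14, BM11], restricted invertibility [SS12], and distance-to-subspace arguments as in [TV10]. Our induction hypothesis is a finite version of local nondeterminism [Ber73].

### 2.1 Notation

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, and $\|\cdot\|$ for the Euclidean and operator norms. For a matrix with rows $A_i$,
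$$\mathrm{Tail}_k(A):=\sum_{i>k}s_i(A)^2=\min_{\dim E\le k}\sum_i \mathrm{dist}^2(A_i,E).$$
For an orthogonal projection $P$, put $P^\perp=I-P$. The symbol $\odot$ is the entrywise product. Positive constants $c,C$ may change from line to line and never depend on $N$, $k$ or the initialization scale. We write $A\asymp B$ if $cB\le A\le CB$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$, uniformly in the indices involved. We freely intersect polynomially many such events.

## 3 Problem Setting

The samples are i.i.d. from a multi-index model,
$$x_\mu\sim\mathsf N(0,I_d),\qquad y_\mu=g(B_\star^\top x_\mu)+\varepsilon_\mu,\qquad \mu\in[n]. \tag{2}$$
Here $B_\star\in\mathbb R^{d\times M}$ has orthonormal columns, and $\varepsilon_\mu\sim\mathsf N(0,\sigma_\varepsilon^2)$ is independent noise. Let $X\in\mathbb R^{n\times d}$ have rows $x_\mu^\top$.

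We take $\sigma(z)=\max(z,0)$ with $\sigma'(z)=\mathbb 1\{z>0\}$. The parameters are initialized independently:
$$w_{i,0}\sim \mathsf N(0,\kappa^2I_d/d),\qquad b_{i,0}\sim\mathrm{Unif}[-1,1],\qquad a_{i,0}\sim\mathrm{Unif}\{\pm1\}.$$
Step $t\in[T]$ uses a deterministic batch $\mathcal B_t\subseteq[n]$ and step-size $Nh_t$. Let $f_t$ be the network after this step.

**Settings.** We treat two training procedures.

- **Layer-wise Setting.** Only $W$ is trained, on the correlation loss $-|\mathcal B_t|^{-1}\sum_{\mu\in\mathcal B_t}y_\mu f(x_\mu)$. The batches may overlap arbitrarily, so both full-batch and fresh-batch training are included.
- **Joint Setting.** All of $W,b,a$ are trained, on the squared loss $(2|\mathcal B_t|)^{-1}\sum_{\mu\in\mathcal B_t}(y_\mu-f(x_\mu))^2$. The batches are disjoint.

In the normalization of [MH26], the layer-wise step-size is $\eta_t=h_t\sqrt N$, so $\alpha_t=1/2$.

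Let $r_t\in\mathbb R^n$ vanish outside $\mathcal B_t$. On $\mathcal B_t$, set $r_{t,\mu}=y_\mu$ in the layer-wise setting and $r_{t,\mu}=y_\mu-f_{t-1}(x_\mu)$ in the joint setting. Put $\gamma_t=h_tn/|\mathcal B_t|$. Dropping the neuron index, each neuron follows
$$u_{t-1}=Xw_{t-1}+b_{t-1}\mathbf 1,\qquad \psi_t=r_t\odot\mathbb 1\{u_{t-1}>0\},\qquad w_t=w_{t-1}+\frac{\gamma_ta_{t-1}}{n}X^\top\psi_t. \tag{3}$$
We call the entries of $\mathbb 1\{u_{t-1}>0\}$ the neuron's *gates*. In the joint setting we also have
$$b_t=b_{t-1}+\frac{\gamma_ta_{t-1}}n\mathbf 1^\top\psi_t,\qquad a_t=a_{t-1}+\frac{\gamma_t}{n}r_t^\top\sigma(u_{t-1}). \tag{4}$$

### 3.1 Conditions

**Condition 1.** We have $N\to\infty$ with $n\asymp d\asymp|\mathcal B_t|\asymp N$. The quantities $T$, $M$, $g$, $\sigma_\varepsilon$ and $h_1,\dots,h_T>0$ are fixed. The scale $\kappa=\kappa_N\ge0$ satisfies $\kappa\log N\to0$. We set
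$$K:=\min\{N,\ 1/(\kappa\log N)\}.$$

**Condition 2.** The link $g$ is measurable with at most polynomial growth, and $\mathsf E[y^2]>0$.

**Condition 3** (joint setting only). We have $\sigma_\varepsilon>0$, $|\mathcal B_t|\le d/2$ and $h_t\le h_\star$. The constant $h_\star>0$ does not depend on $N$ and is chosen in Lemma 9.

Besides the step-size, the main differences from [MH26] are the ReLU activation, the random biases and the small initial weights.

## 4 Spectrum of the Weight Matrix

The first step behaves as in earlier work.

**Proposition 1.** *Let $\hat\beta=\gamma_1X^\top r_1/n$. Under the conditions of Section 3.1, w.o.p. every neuron with $|b_{i,0}|>\kappa\log N$ satisfies*
$$w_{i,1}=w_{i,0}+a_{i,0}\mathbb 1\{b_{i,0}>0\}\,\hat\beta .$$
*If $\kappa N\log N\to0$, then $W_1-W_0$ has rank at most one with probability $1-o(1)$.*

Our main result describes every later step. Define
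$$\theta_t:=2^{2-t},\qquad t\ge2.$$

**Theorem 2.** *Assume the conditions of Section 3.1. In both settings, w.o.p., for all $2\le t\le T$ and all $1\le k\le cK$,*
$$s_k(W_t)^2\asymp N\,k^{-1-\theta_t}\qquad\text{and}\qquad \mathrm{Tail}_k(W_t)\asymp N\,k^{-\theta_t}. \tag{5}$$

If $\kappa=N^{-\gamma}$ with $\gamma>0$, the law covers $N^{\min(\gamma,1)-o(1)}$ singular values. For $\gamma>1$ it covers a constant fraction of the spectrum, and so it is visible in the spectral distribution.

**Corollary 3.** *Suppose also that $\kappa\le 1/(N\log N)$. For $2\le t\le T$, let $\nu_t$ be the empirical eigenvalue distribution of $N^{\theta_t}W_tW_t^\top$. Then w.o.p.*
$$\nu_t\big([x,\infty)\big)\asymp x^{-1/(1+\theta_t)}\qquad\text{for all } C\le x\le cN^{1+\theta_t}.$$
*Almost surely these measures are tight as $N\to\infty$, and every limit point has a tail of this order. In particular, every limit point has infinite mean.*

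A density proportional to $x^{-p}$ has this tail when $p=2-1/(1+2^{t-2})$. This gives the last row of the table in Section 1.

**The entries are not heavy-tailed.** Every row of $W_t$ has bounded norm (Lemma 9). Its component orthogonal to $B_\star$ has a rotation-invariant law on that subspace, so the entries of this component are $O(\log N/\sqrt N)$ w.o.p. The tail comes from correlations between neurons. Heavy-tailed spectra with light-tailed entries are also what experiments report [HWM25].

**The tail does not certify learning.** Theorem 2 allows $g\equiv0$. Labels that are pure noise give the same exponent as any learnable target.

**Standard initialization with larger steps.** In the layer-wise setting, multiplying $W_0$, $b$ and the step-sizes by $1/\kappa$ multiplies $W_t$ by $1/\kappa$. So take $[W_0]_{ij}\sim\mathsf N(0,1/d)$, step-sizes $\eta_t=h_tN^\alpha$ with $\alpha>1/2$, and biases uniform on $[-N^{\alpha-1/2},N^{\alpha-1/2}]$. Then
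$$s_k(W_t)^2\asymp N^{2\alpha}k^{-1-\theta_t}\qquad\text{for } k\le c\min\{N,N^{\alpha-1/2}/\log N\}.$$

## 5 Analysis of the Learned Features

The origin of the power law is easiest to see after two steps.

**Example 4.** Take $\kappa=0$ and full-batch layer-wise training. A neuron with $a=1$ and bias $b>0$ has
$$w_2(b)=\hat\beta+\frac{h_2}{n}\sum_{\mu:\ x_\mu^\top\hat\beta>-b}y_\mu x_\mu .$$
As $b$ grows, samples enter the sum one at a time. The neurons therefore trace a walk with nearly orthogonal increments, and $k^{-2}$ is the eigenvalue decay of Brownian motion.

For later steps, the heuristic is as follows. Two neurons at distance $\delta$ disagree on about $n\delta$ gates. Each disagreement contributes a vector of squared length about $d/n^2\asymp1/n$ to the difference of their updates. These vectors are nearly orthogonal, so the new distance is about $\sqrt\delta$. The next result confirms this.

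**Proposition 5.** *Assume the conditions of Section 3.1 with $\kappa=0$. W.o.p., for all $2\le t\le T$,*
$$\|w_{i,t}-w_{j,t}\|\asymp|b_{i,0}-b_{j,0}|^{2^{1-t}}$$
*whenever $a_{i,0}=a_{j,0}=1$, $b_{i,0},b_{j,0}\in[1/2,1]$ and $|b_{i,0}-b_{j,0}|\ge n^{-1/2}$.*

These are the increments of fractional Brownian motion with Hurst index $H=2^{1-t}$, whose covariance eigenvalues decay as $k^{-1-2H}$ [Bro03]. This agrees with (5), but does not prove it. A curve can have such increments and still lie in a space of fixed dimension, as the Koch curve does. The main work in Theorem 2 is to show that a neuron stays far from the *span* of up to $cN$ other neurons, even when the data are reused.

The kink of the activation is essential.

**Proposition 6.** *In the layer-wise setting, suppose the labels are bounded, and replace ReLU by an activation with bounded Lipschitz derivative. Then w.o.p. $s_k(W_t)^2\le CNk^{-3}$ for all $t\le T$ and $k\le cK$.*

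Finally, consider the second-moment matrix of the learned features,
$$\Sigma_t=\frac1N\,\mathsf E_{x\sim\mathsf N(0,I_d)}\big[\sigma(W_tx+b_t)\,\sigma(W_tx+b_t)^\top\big].$$
Its nonzero eigenvalues are those of the network's conjugate kernel.

**Theorem 7.** *Under the conditions of Section 3.1, in both settings, w.o.p. $\lambda_k(\Sigma_t)\asymp k^{-1-\theta_t}$ for all $2\le t\le T$ and $1\le k\le cK$.*

Theories of scaling laws usually assume a power-law kernel spectrum. Here training produces one from isotropic inputs, with an exponent that does not depend on the dimension.

## 6 Conclusion

In the linear-width regime, the second gradient step can turn a single spike into a heavy tail. Each further step halves the distance from the decay exponent to the Zipf value $1$.

The result has several limits. It requires initial weights that are small compared with the biases, and it makes no claim about indices beyond $cK$. The constants depend on $T$, so the Zipf limit concerns the exponents only. Our exponents approach $2$ from below in the convention of [MM21], whereas fits to large trained models are often above $2$. We therefore do not claim that this is the only mechanism in practice. Joint training with reused batches remains open.

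## 7 Useful Lemmas

A *probe* is a triple $(w_t,b_t,a_t)$ that starts from $w_0=0$, $|b_0|\le1$, $a_0=\pm1$. It follows the same updates as a neuron, with the network's vectors $r_t$, but does not contribute to $f$. In this section "neuron" includes probes. A neuron is *open* if $b_0>1/K$.

**Lemma 8** (Standard facts).

(a) *[Ver12, Corollary 5.35] With probability at least $1-2e^{-x^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+x$ of $\sqrt p$.*

(b) *(Chernoff) Let $Z$ be a sum of independent $[0,B]$-valued variables. Then $\mathbb P(Z\le \mathsf EZ/2)\le e^{-\mathsf EZ/(8B)}$, and w.o.p. $Z\le2\,\mathsf EZ+B\log^2N$.*

(c) *[Tal95] A convex 1-Lipschitz function $D$ of independent $[0,1]$-valued variables satisfies $\mathbb P(|D-\mathrm{med}\,D|\ge x)\le4e^{-x^2/4}$.*

(d) *[SS12] If $A\neq0$ has $p$ columns, some set $S$ of at least $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns satisfies $A_S^\top A_S\succeq \frac{\|A\|_F^2}{4p}I$.*

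(e) *[TV10, Lemma A.4] If the rows $A_j$ of $A$ are linearly independent, then $\sum_is_i(A)^{-2}=\sum_j\mathrm{dist}(A_j,\mathrm{span}_{l\ne j}A_l)^{-2}$.*

(f) *[Bol14, BM11] Reveal finitely many products $Xp$ and $X^\top q$ in sequence. Suppose each query vector depends only on earlier answers and on given randomness independent of $X$. Let $P$ and $Q$ project onto the spans of the right and left queries. Then $X-Q^\perp XP^\perp$ is known, and the conditional law of $Q^\perp XP^\perp$ is that of $Q^\perp\widetilde XP^\perp$, where $\widetilde X$ is an independent standard Gaussian matrix.*

**Lemma 9.** *The following hold w.o.p. for all neurons and all $t\le T$.*

(a) *$\|X\|\le C\sqrt n$, $\sum_\mu y_\mu^4\le Cn$, $\|w_0\|\le1/K$, and $\|Xw_0\|_\infty\le\kappa\log N\le1/K$. In particular, open neurons have $\psi_1=r_1$.*

(b) *$\|w_t\|\le C$, $|b_t-b_0|\le1/2$, $|a_t-a_0|\le1/2$, and $\|r_t\|\le C\sqrt n$.*

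(c) *$\max_\mu r_{t,\mu}^2\le n^{1/4}$, and at least $cn$ coordinates of $r_t$ have modulus at least $c$.*

*Proof.* The label has finite moments of every order, so $\max_\mu y_\mu^2\le n^{1/4}$ w.o.p. Part (a) follows from Lemma 8(a), Lemma 8(b) after truncation, and Gaussian tail bounds. In the layer-wise setting, (b) follows from (3), and (c) follows from $\mathsf E y^2>0$ and Lemma 8(b).

Consider the joint setting. While all neurons satisfy $\|w\|,|b|,|a|\le2$, we have $\|u\|,\|r\|\le C\sqrt n$. By (3) and (4), each parameter then moves by at most $Ch_t$ in one step. Choosing $h_\star$ with $CTh_\star\le1/2$ proves (b) by induction.

For some fixed $p\geq 2$ and every $\mu\in\mathcal B_t$,
$$r_{t,\mu}^2\le C\Big(1+\varepsilon_\mu^2+\sum_{l\le M}|(B_\star^\top x_\mu)_l|^p+\frac1N\sum_{i}(w_{i,t-1}^\top x_\mu)^2\Big). \tag{6}$$
Given the earlier batches, the right side has bounded moments of every order. This gives the first claim in (c). Given also the inputs in $\mathcal B_t$, the $r_{t,\mu}$ are independent Gaussians of variance $\sigma_\varepsilon^2$. Each has modulus at least $\sigma_\varepsilon/2$ with probability at least $1/2$, which gives the second claim. ∎

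**Lemma 10.** *Suppose at least $cN$ independent points each fall into each of $k$ disjoint bins with probability at least $c/k$. Put $c'=c^2/100$. If $k\le c'N$, then w.o.p. fewer than $k/8$ bins receive fewer than $c'N/k$ points.*

*Proof.* By Lemma 8(b), any fixed $\lceil k/8\rceil$ bins together receive at least $c^2N/16>c'N$ points, except with probability $e^{-c^2N/64}$. Take a union bound over at most $2^k$ choices. ∎

**Lemma 11.** *Let $(U,V,Z)$ be jointly Gaussian, with arbitrary means, $\mathrm{Var}\,U\ge c$ and $\mathsf EZ^2\le C$. For fixed $p$ and any measurable $F\ge0$,*
$$\mathsf E\big[(1+|Z|^p)\mathbb 1\{|U|\le|V|\}\big]\le C\sqrt{\mathsf EV^2},\qquad \mathsf E\big[(1+|Z|^p)F(U)\big]\le C\int F.$$

*Proof.* Let $\zeta$ be the standardization of $U$. Write $V=\beta\zeta+V'$ and $Z=\beta'\zeta+Z'$, with $(V',Z')$ independent of $\zeta$, and condition on $(V',Z')$. On $\{\ell\le|\zeta|<\ell+1\}$, the event $|U|\le|V|$ confines $\zeta$ to an interval of length $C(|\beta|(\ell+1)+|V'|)$. The density of $\zeta$ there is at most $e^{-\ell^2/2}$. Summing over integers $\ell\ge0$ bounds the conditional expectation by $C(1+|Z'|^p)(|\beta|+|V'|)$. Cauchy–Schwarz gives the first claim. The second holds because $(1+|z|^p)e^{-z^2/2}$ is bounded. ∎

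The next lemma extracts fresh Gaussian randomness at every step, even from a reused batch.

**Lemma 12** (Decoupling). *Let $J$ be a set of at most $c_0N$ open neurons, chosen using only the initialization, where $c_0$ is a small constant. There are orthogonal projections $\Lambda_t$ such that the vectors $\xi_{j,t}:=\Lambda_tw_{j,t}$, $j\in J$, have the following properties w.o.p.*

*First, $\|\xi_{j,1}\|\ge c$. Second, for each $1\le t<T$ there exist, on an enlarged probability space,*

- *a set $S\subseteq\mathcal B_{t+1}$ with $|S|\ge cn$;*
- *a subspace $\mathcal V\subseteq\mathbb R^S$ with $\dim\mathcal V\le|S|/16$;*
- *vectors $m_j\in\mathbb R^S$ with $\|m_j\|\le C\sqrt n$;*
- *a matrix $Y$ that is standard Gaussian conditionally on all of these and on the $\xi_{j,t}$.*

*With a constant $\rho\in\{1/3,1\}$ and $G_j:=\mathbb 1\{u_{j,t}|_S>0\}$, they satisfy*
$$u_{j,t}|_S=m_j+\rho\,Y\xi_{j,t}, \tag{7}$$
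$$\Big\|\sum_j\alpha_j\xi_{j,t+1}\Big\|^2\ge\frac cn\,\mathrm{dist}^2\Big(\sum_j\alpha_ja_{j,t}G_j,\ \mathcal V\Big)\qquad\text{for all }\alpha\in\mathbb R^J. \tag{8}$$
*For $t=1$, the space $\mathcal V$ lies in the span of the indicator of $S\cap\mathcal B_1$.*

*Proof.* **Layer-wise setting.** The neurons do not interact, so we may run those in $J$ alone. Condition on the initialization and the noise, and reveal $XB_\star$. This determines the labels. Then reveal, for all $j\in J$, the products
$$Xw_{j,0},\quad X^\top\psi_{j,1},\quad Xw_{j,1},\quad X^\top\psi_{j,2},\quad\dots$$
Let $P_t$ project onto the span of the columns of $B_\star$ and of all $w_{j,s}$ with $s\le t$. Let $Q_t$ project onto the span of all $\psi_{j,s}$ with $s\le t$, and let $Q_0=0$. Set $\Lambda_t=P_{t-1}^\perp$.

By (3), $X^\top\psi_{j,s}$ is a multiple of $w_{j,s}-w_{j,s-1}$. Hence $P_t^\perp X^\top Q_t=0$, and
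$$\xi_{j,t+1}=\frac{\gamma_{t+1}a_{j,t}}n\,(Q_t^\perp XP_t^\perp)^\top\, Q_t^\perp\psi_{j,t+1}.$$
Apply Lemma 8(f) just before the products $X^\top\psi_{j,t+1}$ are revealed. Restricted to the span of the $Q_t^\perp\psi_{j,t+1}$, the matrix above is a standard Gaussian map from dimension at most $d/4$ into dimension at least $d/2$. Lemma 8(a) gives, for all $t\ge0$ and all $\alpha$,
$$\Big\|\sum_j\alpha_j\xi_{j,t+1}\Big\|^2\ge\frac cn\Big\|Q_t^\perp\sum_j\alpha_ja_{j,t}\psi_{j,t+1}\Big\|^2. \tag{9}$$
For $t=0$, this and Lemma 9 give $\|\xi_{j,1}\|\ge c$.

Now let $t\ge1$, and apply Lemma 8(f) just before the products $Xw_{j,t}$ are revealed. In conditional law, jointly over $j$, the vector $u_{j,t}$ is a known vector plus $Q_t^\perp\widetilde X\xi_{j,t}$.

Let $S$ be any known set with $(Q_t^\perp)_{SS}\succeq I/9$. The columns of $Q_t^\perp\widetilde X$, restricted to $S$, are independent with covariance $(Q_t^\perp)_{SS}$. We can therefore write this restriction as $Y/3+Y'$, where $Y$ is standard Gaussian and $Y'$ is an independent Gaussian matrix. Absorbing $Y'\xi_{j,t}$ into $m_j$ gives (7) with $\rho=1/3$. We call this *splitting on $S$*. Since $m_j=u_{j,t}|_S-Y\xi_{j,t}/3$, we have $\|m_j\|\le C\sqrt n$ w.o.p. The auxiliary variables are discarded after each use, so later conditioning is unaffected.

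To choose $S$, let $R=\{\mu\in\mathcal B_{t+1}:|y_\mu|\ge c\}$, so that $|R|\ge cn$. Let $A$ consist of the columns of $Q_t^\perp$ indexed by $R$. Then $\|A\|\le1$ and $\|A\|_F^2\ge|R|-T|J|\ge|R|/2$. Lemma 8(d) gives $S\subseteq R$ with $|S|\ge\lfloor|R|/8\rfloor$ and $(Q_t^\perp)_{SS}\succeq I/8$. Put
$$\mathcal V=\{(q_\mu/y_\mu)_{\mu\in S}:q\in\mathrm{range}\,Q_t\}.$$
Its dimension is at most $T|J|\le|S|/16$. The norm on the right of (9) is a distance to $\mathrm{range}\,Q_t$. Restricting to the coordinates in $S$ and using $|y_\mu|\ge c$ gives (8). The last claim holds because $\mathrm{range}\,Q_1=\mathbb Rr_1$.

**Joint setting.** Take $\Lambda_t=I$ and $\mathcal V=\{0\}$. Condition on the initialization and the first $t\ge0$ batches. Let $P$ project onto the span of the $w_{j,t}$, and let $X'$ contain the inputs in $\mathcal B_{t+1}$. Then $P^\perp X'^\top$ is a standard Gaussian map from dimension at most $d/2$ into dimension at least $3d/4$. Applying $P^\perp$ to (3) and using Lemma 8(a) proves (9) with $Q_t=0$. As before, $\|\xi_{j,1}\|\ge c$.

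Given also $X'$, the events $|r_{t+1,\mu}|\ge\sigma_\varepsilon/2$ are independent, with probabilities $p_\mu\ge1/2$. Put $\mu$ in $S$ if its event occurs and an extra coin with success probability $1/(2p_\mu)$ succeeds. Then $S$ is a uniformly random subset of $\mathcal B_{t+1}$, independent of $X'$ and of the past. So (7) holds with $Y=X'_S$, $\rho=1$ and $m_j=b_{j,t}\mathbf 1$. Restricting the right side of (9) to $S$ gives (8). ∎

For $\theta\in(0,1]$, call vectors $\xi_1,\dots,\xi_k$ **$\theta$-rough** if, for a constant $c>0$:

- **(R1)** $\|\xi_j\|^2\ge c$ for all $j$.
- **(R2)** $\mathrm{dist}^2(\xi_j,\mathbb R\xi_l)\ge c|j-l|/k$ whenever $|j-l|/k\ge n^{-1/2}$.
- **(R3)** At least $ck$ indices $j$ satisfy $\mathrm{dist}^2(\xi_j,\mathrm{span}_{l\ne j}\xi_l)\ge ck^{-\theta}$.

Property (R3) is what bounds singular values. The other two are needed to propagate it.

**Lemma 13** (Gates halve the exponent). *Let $|S|\asymp n$ and $k\le n$. Fix a subspace $\mathcal V\subseteq\mathbb R^S$ with $\dim\mathcal V\le|S|/16$, and let $\Pi$ project onto it. For $j\in[k]$, fix vectors with $\|m_j\|\le C\sqrt n$ and $\|\xi_j\|\asymp1$. For a standard Gaussian matrix $Y$, put*
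$$u_j=m_j+Y\xi_j,\qquad G_j=\mathbb 1\{u_j>0\},\qquad \widetilde G_j=n^{-1/2}\,\Pi^\perp G_j .$$
*Then the following hold w.o.p.*

(a) *$\|\widetilde G_j\|\ge c$ for all $j$.*

(b) *If $\mathrm{dist}(\xi_j,\mathbb R\xi_l)\ge n^{-1/2}$, then $\mathrm{dist}^2(\widetilde G_j,\mathbb R\widetilde G_l)\ge c\,\mathrm{dist}(\xi_j,\mathbb R\xi_l)$.*

(c) *If $(\xi_j)$ is $\theta$-rough and $k/n$ is below a small enough constant, then $(\widetilde G_j)$ is $\theta/2$-rough.*

*Proof.* For $I\subseteq[k]$, let $\Pi_I$ project onto $\mathcal V+\mathrm{span}_{l\in I}G_l$. Define
$$S_0=\{\mu\in S:\Pi_{\mu\mu}\le1/4\},\qquad L_I=\{\mu\in S:(\Pi_I-\Pi)_{\mu\mu}>1/4\}.$$
Taking traces gives $|S_0|\ge3|S|/4$ and $|L_I|\le4|I|$. Also $L_I\subseteq L:=L_{[k]}$, because $\Pi_I\preceq\Pi_{[k]}$.

**The basic inequality.** Fix $j\notin I$ and $\omega$ with $cn^{-1/2}\le\omega\le\frac12\mathrm{dist}(\xi_j,\mathrm{span}_{l\in I}\xi_l)$. We claim that w.o.p.
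$$32\,n\,\mathrm{dist}^2(\widetilde G_j,\mathrm{span}_{l\in I}\widetilde G_l)\ \ge\ c_1n\omega-\#\{\mu\in L_I:|u_{j,\mu}|\le2\omega\}. \tag{10}$$

The image under $Y$ of the component of $\xi_j$ orthogonal to $\mathrm{span}_{l\in I}\xi_l$ is independent of $(u_l)_{l\in I}$. On an enlarged space we may thus write $u_j=V+\omega\zeta$, where $\zeta$ is standard Gaussian and independent of $V$ and $(u_l)_{l\in I}$. The coordinates of $V$ are independent Gaussians with means $m_{j,\mu}$ and variance $\|\xi_j\|^2-\omega^2\asymp1$. Let
$$\mathcal N=\{\mu\in S_0:|V_\mu|\le\omega\},\qquad \mathcal N'=\{\mu\in\mathcal N:|\zeta_\mu|\le1\}.$$
By Markov's inequality, at least $|S|/2$ indices in $S_0$ have $|m_{j,\mu}|\le C$. Each lies in $\mathcal N'$ with probability at least $c\omega$, independently. Since $n\omega\ge c\sqrt n$, we get $|\mathcal N'|\ge2c_1n\omega$ w.o.p., for a constant $c_1>0$.

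Condition on $V$ and $(u_l)_{l\in I}$. This fixes $\Pi_I$. The coordinates of $G_j$ are now independent, with variance at least $1/8$ on $\mathcal N$. On $S_0\setminus L_I$ we have $(\Pi_I)_{\mu\mu}\le1/2$. So $D=\|\Pi_I^\perp G_j\|$ satisfies, conditionally,
$$\mathsf ED^2\ge\sum_\mu\mathrm{Var}(G_{j,\mu})\big(1-(\Pi_I)_{\mu\mu}\big)\ge|\mathcal N\setminus L_I|/16 .$$
By Lemma 8(c), w.o.p. $D\ge(\mathsf ED^2)^{1/2}-\log n$, and hence $D^2\ge|\mathcal N'\setminus L_I|/32-\log^2n$. Finally, $|u_{j,\mu}|\le2\omega$ on $\mathcal N'$, and $\log^2n=o(n\omega)$. This proves (10).

**Parts (a) and (b).** Apply (10) with $I=\emptyset$ and $I=\{l\}$, using the largest allowed $\omega$. The subtracted term is at most $4$.

**Part (c).** Properties (R1) and (R2) follow from (a) and (b). For (R3), let $c_2$ be the roughness constant of $(\xi_j)$ and set $\omega=\frac12(c_2k^{-\theta})^{1/2}$. Then $\omega\ge cn^{-1/2}$ and $k\omega\ge c$. Apply (10) with $I=[k]\setminus\{j\}$ to each index $j$ satisfying (R3). The subtracted terms add up to at most $\sum_{\mu\in L}R_\mu$, where
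$$R_\mu=\#\{j:|u_{j,\mu}|\le2\omega\}.$$

The $R_\mu$ are independent. By (R1), $\mathbb P(|u_{j,\mu}|\le2\omega)\le C\omega$. If $|j-l|/k\ge n^{-1/2}$, then by (R1) and (R2) the covariance matrix of $(u_{j,\mu},u_{l,\mu})$ has determinant at least $c|j-l|/k$. Therefore
$$\mathsf ER_\mu^2\le Ck(1+kn^{-1/2})\,\omega+C\omega^2\sum_{j\ne l}\sqrt{\frac k{|j-l|}}\le C(k\omega)^2 .$$
For a constant $A\geq 1$, it follows that $\mathsf E[R_\mu\mathbb 1\{R_\mu>Ak\omega\}]\le Ck\omega/A$. Lemma 8(b) with $B=k$, together with $|L|\le4k$, gives w.o.p.
$$\sum_{\mu\in L}R_\mu\le4k\cdot Ak\omega+\sum_{\mu\in S}R_\mu\mathbb 1\{R_\mu>Ak\omega\}\le\Big(\frac{4Ak}n+\frac CA\Big)nk\omega .$$
Choose $A$ large and then $k/n$ small, so that the bracket is at most $c_1c_2/4$. Then the subtracted term in (10) exceeds $c_1n\omega/2$ for at most $c_2k/2$ indices. For at least $c_2k/2$ other indices, the squared distance in (10) is at least $c_1\omega/64\ge ck^{-\theta/2}$. ∎

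Lemmas 9, 12 and 13(a) give, by induction on $t$,
$$\|\xi_{j,t}\|\asymp1\qquad\text{for all } j\in J,\ 1\le t\le T,\quad\text{w.o.p.} \tag{11}$$

For two neurons, let $\delta_t$ be the Euclidean distance between their triples $(w_t,b_t,a_t)$, and let $u_t,u'_t$ be their preactivation vectors. By (3), (4) and Lemma 9, for all $t\geq 0$,
$$\delta_{t+1}^2\le C\delta_t^2+\frac Cn\sum_\mu r_{t+1,\mu}^2\,\big|\mathbb 1\{u_{t,\mu}>0\}-\mathbb 1\{u'_{t,\mu}>0\}\big| . \tag{12}$$

**Lemma 14.** *Choose two open neurons and a measurable function $F:\mathbb R\to[0,n^{1/8}]$ with $\int F\le2$, using only the initialization. For $1\le t<T$, w.o.p.,*
$$\text{(a)}\quad\delta_{t+1}^2\le C(\delta_t+n^{-1/2}),\qquad\qquad\text{(b)}\quad\sum_\mu r_{t+1,\mu}^2F(u_{t,\mu})\le Cn .$$

*Proof.* The gates can differ at $\mu$ only if $|u_{t,\mu}|\le|u_{t,\mu}-u'_{t,\mu}|$. Since $\delta_t\le C$, part (a) follows from (12) once we show
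$$\sum_\mu r_{t+1,\mu}^2\mathbb 1\{|u_{t,\mu}|\le|u_{t,\mu}-u'_{t,\mu}|\}\le C(n\delta_t+\sqrt n). \tag{13}$$

**Layer-wise setting.** Run the construction of Lemma 12 for these two neurons, so that $\mathrm{rank}\,Q_t\le2T$. At most $8T$ samples have $(Q_t)_{\mu\mu}>1/4$. By Lemma 9(c), they contribute $O(n^{3/8})$ to each sum. Greedily partition the other samples into at most $8T+1$ sets $S$ with $\mathrm{tr}\,(Q_t)_{SS}\le1/2$. Each set has $(Q_t^\perp)_{SS}\succeq I/2$, so splitting on it gives
$$u_t|_S=m+Y\xi/3,\qquad u'_t|_S=m'+Y\xi'/3 .$$
Here $\|\xi\|\ge c$ by (11), $\|\xi-\xi'\|\le\delta_t$, and w.o.p. $\|m-m'\|\le C\sqrt n\,\delta_t$.

Given the revealed quantities and $m,m'$, the terms indexed by $S$ are independent. By Lemma 11 and Cauchy–Schwarz, their contribution to (13) has conditional mean at most
$$C\sum_{\mu\in S}y_\mu^2\big(|m_\mu-m'_\mu|+\delta_t\big)\le Cn\delta_t .$$
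Their contribution to (b) has conditional mean at most $Cn$. Lemma 8(b) with $B=n^{3/8}$ gives both bounds.

**Joint setting.** Given the first $t$ batches, the terms are independent. We have $\mathrm{Var}(u_{t,\mu})=\|w_t\|^2\ge c$ by (11), and $\mathsf E(u_{t,\mu}-u'_{t,\mu})^2\le\delta_t^2$. By (6) and Lemma 11, the two sums have conditional means at most $Cn\delta_t$ and $Cn$. Truncate $r_{t+1,\mu}^2$ at $n^{1/4}$, which changes nothing w.o.p., and apply Lemma 8(b). ∎

## 8 Proof of Proposition 1

Suppose $|b_{i,0}|>\kappa\log N$. By Lemma 9(a), every coordinate of $u_{i,0}$ has the sign of $b_{i,0}$, so (3) gives the formula. The probability that some neuron has $|b_{i,0}|\le\kappa\log N$ is at most $N\kappa\log N$. ∎

## 9 Proof of Theorem 2

We bound the tail sums from both sides and then pass to individual singular values. Throughout, $1\le k\le cK$ with $c$ small.

### Upper Bound

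We construct a subspace $E$ of dimension at most $3k$ that is close to the rows of $W_t$. There are three kinds of neurons.

**Neurons with $b_{i,0}\le-1/k$.** All their gates are closed, so they never move. Their squared norms add up to at most $N/k^2$.

**Neurons with $|b_{i,0}|<1/k$.** W.o.p. there are at most $2N/k+\log^2N\le3N/k+k$ of them. Put the weight vectors of $k$ of them in $E$, or all if there are fewer. The rest have total squared norm at most $CN/k$.

**Neurons with $b_{i,0}\ge1/k$.** Pair neuron $i$ with the probe that has $a_0=a_{i,0}$ and $b_0=\lceil kb_{i,0}\rceil/k$. There are at most $2k$ such probes, and we put their time-$t$ weight vectors in $E$. Let $\delta_{i,t}$ be the distance from neuron $i$ to its probe. Set $e_t=N^{-1}\sum_i\delta_{i,t}^2$, where the sum is over neurons of this kind.

Both members of a pair are open, so $\delta_{i,1}\le C/k$ by (12). Let $v+\mathbf 1$ be the vector $u_1$ of the probe with $a_0=b_0=1$. Every open neuron satisfies
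$$u_1=a_0v+b_0\mathbf 1+Xw_0. \tag{14}$$
So the second-step gates of a pair can differ at $\mu$ only if $|a_{i,0}v_\mu+b_{i,0}|\le1/k$. Define
$$F(z)=\frac kN\,\#\{i\in[N]:|a_{i,0}z+b_{i,0}|\le1/k\}.$$
Then $\int F=2$. Applying Lemma 8(b) to the cells of a grid of mesh $1/k$ gives $\sup F\le C\log^2N$ w.o.p. By (12) and Lemma 14(b),
$$e_2\le\frac C{k^2}+\frac C{nk}\sum_\mu r_{2,\mu}^2F(v_\mu)\le\frac Ck .$$
Lemma 14(a) and Cauchy–Schwarz give $e_{t+1}\le C(\sqrt{e_t}+n^{-1/2})$. Since $n^{-1/2}\le Ck^{-1/2}$, induction yields $e_t\le Ck^{-\theta_t}$ for all $t\ge2$.

Adding the three contributions gives $\mathrm{Tail}_{3k}(W_t)\le CNk^{-\theta_t}$. Since also $\|W_t\|_F^2\le CN$,
$$\mathrm{Tail}_p(W_t)\le CN(p+1)^{-\theta_t},\qquad0\le p\le cK. \tag{15}$$

### Lower Bound

Put $\Delta=1/(64k)$. A *ladder* is a set of $k$ neurons with $a_0=1$ whose initial biases $1/2\le\beta_1<\dots<\beta_k\le1$ have gaps at least $4\Delta$.

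**There are many ladders.** Cut $[1/2,1]$ into $8k$ intervals of length $4\Delta$, and use every second one as a bin. By Lemma 10, w.o.p. at least $k$ bins each contain the biases of at least $cN/k$ neurons with $a_0=1$. This gives at least $cN/k$ disjoint ladders, determined by the initialization. Fix one, and take it as the set $J$ in Lemma 12.

**The vectors $(\xi_{j,2})$ are 1-rough.** Apply Lemma 12 at $t=1$. Replace $S$ by the larger of $S\cap\mathcal B_1$ and $S\setminus\mathcal B_1$. Restricting coordinates only decreases distances, so (8) holds with $\mathcal V=\mathbb R\mathbf 1$.

Let $z=\beta_1\mathbf 1-u_{1,1}$, where $u_{1,1}$ is the time-one preactivation vector of the first neuron of the ladder. By (14),
$$\|u_{j,1}-(\beta_j\mathbf 1-z)\|_\infty\le2/K<\Delta .$$
By (7), the $z_\mu$ with $\mu\in S$ are conditionally independent Gaussians with variance of order one. At least half of them have bounded means. Each of these falls in any given subset of $[-1,3]$ of length $\ell$ with probability at least $c\ell$.

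Set $\beta_{k+1}=2$ and $\mathcal I_j=[\beta_j-3\Delta,\beta_j-\Delta]$ for $j\in[k+1]$. The gates are determined as follows.

- If $z_\mu\in\mathcal I_j$, then $G_{l,\mu}=\mathbb 1\{l\ge j\}$ for all $l$.
- If $z_\mu\in[-1,0]$, all gates at $\mu$ equal $1$.
- If $z_\mu\in[2,3]$, all gates at $\mu$ equal $0$.

Each of the last two intervals contains at least $cn$ of the $z_\mu$, w.o.p. We use one observation three times: if a vector is constant on each of two sets of size at least $p$, and the two values differ by one, then its squared norm is at least $p/2$.

For (R1), the values of $G_j-\lambda\mathbf 1$ on these two intervals differ by one, for any $\lambda$.

For (R2), consider the intervals $\mathcal I_i$ with $\min(j,l)<i\le\max(j,l)$. When $|j-l|/k\ge n^{-1/2}$, they contain at least $cn|j-l|/k$ of the $z_\mu$, w.o.p. Any vector $G_j-\alpha G_l-\lambda\mathbf 1$ is constant there. Its value differs by one from its value on $[2,3]$ if $j>l$, and from its value on $[-1,0]$ if $j<l$.

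For (R3), Lemma 10 shows that for at least $k/2$ indices $j$, both $\mathcal I_j$ and $\mathcal I_{j+1}$ contain at least $cn/k$ of the $z_\mu$. The values of $G_j-\sum_{l\ne j}\alpha_lG_l-\lambda\mathbf 1$ on these two intervals differ by one.

Since $|a_{j,1}|\ge1/2$, inequality (8) turns these three bounds into (R1)–(R3) for $(\xi_{j,2})$, with $\theta=1$.

**Induction.** Suppose $(\xi_{j,t})$ is $\theta_t$-rough. By (7) and Lemma 13(c), applied to the vectors $\rho\xi_{j,t}$, the projected gate vectors are $\theta_t/2$-rough. By (8), so is $(\xi_{j,t+1})$. There are at most $T$ steps, so a single small constant in $k\le cK$ suffices. Hence $(\xi_{j,t})$ is $\theta_t$-rough for all $2\le t\le T$.

**From roughness to singular values.** Let $A$ have as rows the $k'\ge ck$ vectors $w_{j,t}$ whose indices satisfy (R3). The $\xi_{j,t}$ are images of the $w_{j,t}$ under one projection. So each row of $A$ is at squared distance at least $ck^{-\theta_t}$ from the span of the others. Lemma 8(e) gives $\sum_is_i(A)^{-2}\le Ck^{1+\theta_t}$. For $p\le k'/2$, Cauchy–Schwarz gives
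$$\mathrm{Tail}_p(A)\ge\frac{(k'-p)^2}{\sum_is_i(A)^{-2}}\ge ck^{1-\theta_t}.$$
By the variational formula in Section 2.1, $\mathrm{Tail}_p$ is superadditive over disjoint sets of rows. Summing over the ladders gives $\mathrm{Tail}_p(W_t)\ge cNk^{-\theta_t}$ for $p\le ck$. Taking $k=\lceil C(p+1)\rceil$ yields
$$\mathrm{Tail}_p(W_t)\ge cN(p+1)^{-\theta_t},\qquad0\le p\le cK. \tag{16}$$

### Putting Everything Together

Bounds (15) and (16) give the second claim in (5). Since singular values decrease,
$$s_k(W_t)^2\le\frac{\mathrm{Tail}_{\lfloor k/2\rfloor}(W_t)}{\lceil k/2\rceil}\le CNk^{-1-\theta_t}.$$
For a fixed integer $q$ with $qk\le cK$,
$$qk\,s_k(W_t)^2\ge\mathrm{Tail}_{k-1}(W_t)-\mathrm{Tail}_{qk}(W_t)\ge(c-Cq^{-\theta_t})\,Nk^{-\theta_t}.$$
Choose $q$ so that the bracket is positive, and shrink the range of $k$ by the factor $q$. This proves the first claim. ∎

## 10 Proof of Corollary 3

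Here $K=N$. By Theorem 2, the $k$-th eigenvalue of $N^{\theta_t}W_tW_t^\top$ is of order $(N/k)^{1+\theta_t}$ for $k\le cN$, and all later eigenvalues are at most a constant. For $x$ in the stated range, the number of eigenvalues at least $x$ is therefore of order $Nx^{-1/(1+\theta_t)}$.

By Borel–Cantelli, almost surely these bounds hold for all large $N$. The upper bound gives tightness, and both bounds pass to weak limit points. The mean is infinite because $1/(1+\theta_t)<1$. ∎

## 11 Proofs of Propositions 5 and 6

**Proposition 5.** Let $\ell=b_{i,0}-b_{j,0}\ge n^{-1/2}$. By (12), $\delta_1\le C\ell$. Lemma 14(a) then gives $\delta_t^2\le C\ell^{\theta_t}$ for $t\ge2$.

For the lower bound, apply Lemma 12 with $J=\{i,j\}$, and put $D_t=\mathrm{dist}(\xi_{i,t},\mathbb R\xi_{j,t})$. As in Section 9, at $t=1$ we may take $\mathcal V=\mathbb R\mathbf 1$ and $z=-v$. W.o.p. at least $cn\ell$ samples have $z_\mu\in(b_{j,0},b_{i,0})$, where $(G_i,G_j)=(1,0)$. At least $cn$ have $z_\mu\in[2,3]$, where $(G_i,G_j)=(0,0)$. So (8) gives $D_2^2\ge c\ell$.

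By (11), Lemma 13(b) and (8), we have $D_{t+1}^2\ge cD_t$. Hence $\|w_{i,t}-w_{j,t}\|^2\ge D_t^2\ge c\ell^{\theta_t}$. ∎

**Proposition 6.** Pair every neuron with the probe that has the same $a_0$ and bias $\lceil kb_{i,0}\rceil/k$. There are at most $6k$ probes, and $\delta_0\le2/k$ for each pair. Now $\psi_{t+1}=r_{t+1}\odot\sigma'(u_t)$ is a Lipschitz function of $u_t$, so $\delta_{t+1}\le C\delta_t$. Thus $\mathrm{Tail}_{6k}(W_t)\le CN/k^2$. Also $\|W_t\|_F^2\le CN$. The claim follows from $s_k^2\le\mathrm{Tail}_{\lfloor k/2\rfloor}/\lceil k/2\rceil$. ∎

## 12 Proof of Theorem 7

Let $\varphi_i(x)=\sigma(w_{i,t}^\top x+b_{i,t})$, viewed as an element of $L^2(\mathsf N(0,I_d))$. Then $N\Sigma_t$ is the Gram matrix of the $\varphi_i$. It suffices to prove (15) and (16) with the $\varphi_i$ in place of the rows of $W_t$.

**Upper bound.** ReLU is 1-Lipschitz, so the features of a neuron and its probe are at $L^2$ distance at most $\delta_{i,t}$. A neuron with $b_{i,0}\le-1/k$ has $\|\varphi_i\|\le\|w_{i,0}\|\le1/k$. Every neuron has $\|\varphi_i\|\le C$. These are the three estimates used in the proof of (15).

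**Lower bound.** The linear map $\varphi\mapsto\mathsf E[x\varphi(x)]$ is a contraction from $L^2$ to $\mathbb R^d$. By Gaussian integration by parts, it sends $\varphi_i$ to $p_iw_{i,t}$, where $p_i=\mathbb P(w_{i,t}^\top x+b_{i,t}>0)$. A ladder neuron has $b_{i,t}\ge0$ by Lemma 9(b) and $w_{i,t}\neq0$ by (11), so $p_i\ge1/2$. Hence, for each index satisfying (R3), the feature is at squared distance at least $ck^{-\theta_t}$ from the span of the other features in its ladder. This is the only estimate used to pass from roughness to (16).

The last step of Section 9 now gives $\lambda_k(N\Sigma_t)\asymp Nk^{-1-\theta_t}$. ∎
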